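# A Short Proof of the Universal Consistency of Localized Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

SVM-KNN predicts at a testing point by applying a regularized kernel method to the $k$ nearest neighbors of that point. Hable (2013) established its universal consistency by means of stability properties of support vector machines, concentration in Hilbert spaces, and differentiation of measures. This article gives a short, self-contained proof which needs none of these tools. A deterministic inequality shows that the prediction is almost as good on the neighbors as the best constant, and Stone's elementary argument for nearest neighbor averages does the rest. Neither a rate condition linking the regularization parameter to $k$ nor boundedness of the kernel is needed. The proof also identifies the limit of the risk for losses which cannot be clipped, where the original statement requires a correction.

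**Keywords:** regularized kernel methods, localization, k-nearest neighbors, SVM-KNN, universal consistency

## 1. Introduction

The task of supervised learning is to predict an output $Y$ from an input $X$ on the basis of a training sample. The $k$-nearest neighbor rule (kNN) does this locally, by fitting a constant to the observations next to the testing point. A support vector machine (SVM) does it globally, by minimizing a regularized empirical risk over a reproducing kernel Hilbert space (RKHS). In the spirit of Bottou and Vapnik (1992), the two can be combined by fitting an SVM to the nearest neighbors only. This method, SVM-KNN, was studied experimentally by Zhang et al. (2006) and Blanzieri and Melgani (2008). Its universal consistency is the main result of Hable (2013).

Hable's proof replaces the nearest neighbors by the observations in a deterministic neighborhood, replaces the empirical SVM by a population SVM, and then shrinks the neighborhood to a point. These steps require stability bounds for SVMs with respect to the measure and the regularization parameter, Hoeffding's inequality in Hilbert spaces, Besicovitch's density theorem, and weak convergence of conditional distributions.

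We know of no other proof of this theorem; later work treats different settings. Dumpert (2017) and Köhler (2024) split the input space into regions, and Köhler points out that his result does not cover nearest neighbors. Ganti and Gray (2013) prove pointwise consistency of local linear SVMs under smoothness assumptions on the distribution. Allison et al. (2026) prove consistency of Gaussian process regression on nearest neighbors, where the prediction is an explicit weighted sum of the responses.

In the present article, the empirical SVM is compared only with constant predictions on the same data. By convexity, its clipped value at the testing point almost minimizes the average loss on the neighbors (Lemma 4). What remains is a law of large numbers for bounded real random variables averaged over nearest neighbors (Lemma 2). Both lemmas are proved in full.

Several ingredients are borrowed. Lemma 2 and its proof are due to Stone (1977), and are only adapted here to the tie-breaking rule; see also Györfi et al. (2002, Chapters 4 and 6). The principle that minimizing a locally averaged loss gives a consistent rule also goes back to Stone. Hable (2013, Section C.3) observed, for the population SVM, that his choice of regularization parameter keeps the function nearly constant on the neighborhood. Passing to a convex combination of a minimizer and a competitor is a familiar device in M-estimation; see, for example, van de Geer (2002). A deterministic transfer from the neighbors to the testing point also appears, for smooth neural networks and squared error, in Banerjee and Sarkar (2026). The contribution here is Lemma 4 and the resulting reduction of the whole theorem to Lemma 2.

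Section 2 defines the method, and Section 3 states the theorem and compares it with the original. Section 4 illustrates the role of clipping, and Section 5 concludes. The proofs are in the Appendix.

## 2. Setup: kNN, SVM and SVM-KNN

Let $\mathcal X\subset\mathbb R^p$ be open and $\mathcal Y\subset[-M,M]$ be closed. On a probability space $(\Omega,\mathcal A,Q)$, consider pairs $(X_i,Y_i)$, $i\in\mathbb N$, with distribution $P$ on $\mathcal X\times\mathcal Y$ and variables $U_i$, $i\in\mathbb N$, uniform on $(0,1)$, all of them independent. We write $P_{\mathcal X}$ for the distribution of $X_i$ and $P(\cdot|x)$ for a regular conditional distribution of $Y_i$ given $X_i=x$. Put $Z_i=(X_i,U_i)\in\mathcal Z:=\mathcal X\times(0,1)$. The training sample $\mathbf D_n$ consists of the first $n$ pairs $(Z_i,Y_i)$.

The $U_i$ break distance ties as in Devroye et al. (1994) and Hable (2013). For $z=(x,v)$ and $\zeta=(\xi,u)$, let
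$$d(z,\zeta)=\big(|x-\xi|,\ |v-u|\big),$$
and order such pairs lexicographically. Given $k_n\in\{1,\dots,n\}$, the set $I_{n,\zeta}$ of nearest neighbors of $\zeta$ is the $k_n$-element subset of $\{1,\dots,n\}$ such that $d(Z_i,\zeta)<d(Z_j,\zeta)$ whenever $i$ belongs to it and $j\le n$ does not. For each $\zeta$, it exists almost surely. Where it does not exist, put $I_{n,\zeta}=\{1,\dots,k_n\}$.

A convex loss is a measurable map $L:\mathcal Y\times\mathbb R\to[0,\infty)$ such that every $L(y,\cdot)$ is convex. Let $K$ be a kernel on $\mathcal X$ with RKHS $H$ and feature map $\Phi(x)=K(\cdot,x)$, so that $h(x)=\langle h,\Phi(x)\rangle_H$ for $h\in H$. For a random regularization parameter $\Lambda_{n,\zeta}>0$, the local SVM $f_{n,\zeta}$ is the minimizer of
$$J_{n,\zeta}(h)=\frac1{k_n}\sum_{i\in I_{n,\zeta}}L\big(Y_i,h(X_i)\big)+\Lambda_{n,\zeta}\|h\|_H^2,\qquad h\in H. \tag{1}$$
A hat denotes clipping at $M$, that is, $\widehat t=\max\{-M,\min\{t,M\}\}$. The SVM-KNN predictor is
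$$f_{\mathbf D_n}(\zeta)=\widehat f_{n,\zeta}(\xi),\qquad \zeta=(\xi,u)\in\mathcal Z. \tag{2}$$

The risk of a measurable $g:\mathcal X\to\mathbb R$ is $\mathcal R_P(g)=\int L(y,g(x))\,P(d(x,y))$. As in Hable (2013), the risk of the randomized predictor (2) is averaged over the tie-breaking variable:
$$\mathcal R_P(f_{\mathbf D_n})=\int_0^1\mathcal R_P\big(f_{\mathbf D_n}(\cdot,u)\big)\,du. \tag{3}$$
Finally, with infima taken over measurable functions, let
$$\mathcal R_P^*=\inf_{g:\mathcal X\to\mathbb R}\mathcal R_P(g),\qquad \mathcal R_{P,M}^*=\inf_{g:\mathcal X\to[-M,M]}\mathcal R_P(g).$$

## 3. Main Result

**Settings:** The numbers $k_n$ and a sequence $\lambda_n>0$ satisfy
$$k_n\to\infty,\qquad k_n/n\to0,\qquad \lambda_n\to0. \tag{4}$$
The maps $(\zeta,\omega)\mapsto\Lambda_{n,\zeta}(\omega)$ are measurable, and there are constants $0<c\le c'<\infty$ such that, for all $n$ and $\zeta=(\xi,u)$,
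$$c\max\{\lambda_n,\tilde\Lambda_{n,\zeta}\}\le\Lambda_{n,\zeta}\le c'\max\{\lambda_n,\tilde\Lambda_{n,\zeta}\},\qquad \tilde\Lambda_{n,\zeta}:=\frac1{k_n}\sum_{i\in I_{n,\zeta}}|X_i-\xi|^{3/2}. \tag{5}$$
The kernel satisfies $K(x,x)>0$ for all $x\in\mathcal X$. It is continuously differentiable in the usual sense for kernels (Steinwart and Christmann, 2008, Definition 4.35), which is the sense used by Hable: $K$ is continuous, and the mixed derivatives $\partial^2K(x,x')/\partial x_j\partial x'_j$, $j=1,\dots,p$, exist and are continuous.

**Theorem 1** *Let $L$ be a convex loss for which there are constants $A,B<\infty$ with*
$$|L(y,t)-L(y,t')|\le A|t-t'|\quad\text{and}\quad L(y,t)\le B\qquad\forall\,y\in\mathcal Y,\ \ t,t'\in[-M-1,M+1]. \tag{6}$$
*Then, under the above settings and for every $P$,*
$$\mathbb E_Q\big|\mathcal R_P(f_{\mathbf D_n})-\mathcal R_{P,M}^*\big|\xrightarrow[n\to\infty]{}0. \tag{7}$$
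*Hence $\mathcal R_P(f_{\mathbf D_n})\to\mathcal R_P^*$ in probability if and only if $\mathcal R_{P,M}^*=\mathcal R_P^*$. In particular, SVM-KNN is risk-consistent for every $P$ if $L$ can be clipped at $M$, that is, if*
$$L(y,\widehat t\,)\le L(y,t)\qquad\forall\,y\in\mathcal Y,\ t\in\mathbb R. \tag{8}$$

The hypotheses of Hable (2013, Theorem 1) imply the above settings and (6):

- *Parameters.* Hable assumes (4), together with monotonicity of $k_n$ and $k_n/n$ and the rate condition $\lambda_n^{3/2}k_n/\sqrt n\to\infty$. He assumes (5) with $c+c_n$ in place of $c'$, where $c_n\ge0$ and $c_n/\sqrt{\lambda_n}\to0$. Take $c'=c+\sup_n c_n$.
- *Kernel.* He assumes in addition that $K$ is bounded. His non-degeneracy condition, that $H$ contains for each $x$ a function not vanishing at $x$, means $\Phi(x)\ne0$, that is, $K(x,x)>0$.
- *Loss.* His loss is defined for all $y\in[-M,M]$ and has Lipschitz constant $b_0+b_1a^q$ in $t\in[-a,a]$. It also satisfies $|L(y,0)-L(0,0)|\le\ell(|y|)$ for an increasing function $\ell$. Take $A=b_0+b_1(M+1)^q$ and $B=L(0,0)+\ell(M)+A(M+1)$.

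The conclusion of Hable's theorem is $\mathcal R_P(f_{\mathbf D_n})\to\mathcal R_P^*$ in probability. Condition (8) is not listed among its hypotheses, but it is used tacitly in the last display of the proof of his Lemma 8, and Section 4 shows that the conclusion can fail without it. Theorem 1 proves that conclusion in every case in which it is true and gives the correct limit in all other cases.

By convexity, (8) holds whenever each $L(y,\cdot)$ has a global minimizer in $[-M,M]$. This covers the hinge loss with $\mathcal Y=\{-1,1\}$ and the least squares, absolute deviation, $\varepsilon$-insensitive, Huber, and pinball losses.

## 4. An Illustrative Example

Take $\mathcal Y=\{-1,1\}$, any $M\ge1$, and the logistic loss $L(y,t)=\ln(1+e^{-yt})$. This loss meets the assumptions of Hable's theorem and is one of the examples named there. If $Y=1$ almost surely, then
$$\mathcal R_P^*=\inf_{t\in\mathbb R}\ln(1+e^{-t})=0,\qquad \mathcal R_{P,M}^*=\ln(1+e^{-M})>0.$$
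So no predictor with values in $[-M,M]$ is consistent for this $P$, however it is computed.

On the other hand, the conditional logistic risk at $x$ is minimized by the log-odds $\ln\big(P(\{1\}|x)/P(\{-1\}|x)\big)$. If these lie in $[-M,M]$ almost surely, then $\mathcal R_{P,M}^*=\mathcal R_P^*$. Theorem 1 then gives consistency although (8) fails.

## 5. Conclusions

Consistency of SVM-KNN follows from consistency of nearest neighbor averages and one inequality for convex functions. The lower bound $\Lambda_{n,\zeta}\ge c\tilde\Lambda_{n,\zeta}$ alone makes it too expensive for the local SVM to vary appreciably on the neighborhood. For this reason, no concentration inequality in $H$ is needed, and $\lambda_n$ may tend to zero arbitrarily fast. Only the behavior of the kernel near the testing point matters, so unbounded kernels such as $(1+\langle x,x'\rangle)^m$ on $\mathbb R^p$ are covered as well.

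## Appendix A. Preparations

We adjoin an independent testing point by working on $\mathcal Z\times\Omega$ with the measure $(P_{\mathcal X}\otimes\mathrm{Unif}_{(0,1)})\otimes Q$. The first coordinate is denoted by $Z_0=(X_0,U_0)$ and expectation on this space by $\mathbb E$. Then $Z_0,Z_1,\dots$ are i.i.d. Write $I_n=I_{n,Z_0}$ and, for $\psi:\mathcal X\to\mathbb R$,
$$S_n\psi=\frac1{k_n}\sum_{i\in I_n}\psi(X_i).$$

**Lemma 2** (Stone, 1977)

*(a) $R_n:=\max_{i\in I_n}|X_i-X_0|\to0$ almost surely.*

*(b) There is a $\gamma<\infty$, depending only on $p$, such that $\mathbb E\,S_n\psi\le\gamma\,\mathbb E\,\psi(X_0)$ for all $n$ and all measurable $\psi\ge0$.*

*(c) If $\varphi:\mathcal Y\to[0,B]$ is measurable and $m(x)=\int\varphi(y)\,P(dy|x)$, then*
$$\mathbb E\,\Big|\frac1{k_n}\sum_{i\in I_n}\varphi(Y_i)-m(X_0)\Big|\to0.$$

**Proof** We discard a null set so that the $U_i$, $i\ge0$, are distinct and the numbers $|U_i-U_j|$, $0\le i<j$, are distinct.

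(a) Almost surely, $X_0$ lies in the support of $P_{\mathcal X}$. Condition on $X_0$ and fix a rational $r>0$. The ball of radius $r$ around $X_0$ has positive probability. By the strong law of large numbers and $k_n/n\to0$, it almost surely contains at least $k_n$ of $X_1,\dots,X_n$ for all large $n$, and then $R_n\le r$.

(b) For $0\le j\le n$, let $N_j\subset\{0,\dots,n\}\setminus\{j\}$ index the $k_n$ nearest neighbors of $Z_j$ among the other $n$ points, with respect to $d$. Thus $N_0=I_n$.

Partition the unit sphere of $\mathbb R^p$ into finitely many pieces of diameter less than 1, say $\gamma-2$ of them. Put $v_j=X_j-X_0$ and sort $j=1,\dots,n$ into $\gamma$ classes: by the piece containing $v_j/|v_j|$ if $v_j\ne0$, and by the sign of $U_j-U_0$ if $v_j=0$. For $i,j$ in the same class,
$$d(Z_i,Z_0)<d(Z_j,Z_0)\quad\Longrightarrow\quad d(Z_i,Z_j)<d(Z_0,Z_j).$$
Indeed, in a class of the first kind, we have $|v_i|\le|v_j|$ and $2\langle v_i,v_j\rangle>|v_i||v_j|$, so that
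$$|v_i-v_j|^2<|v_i|^2-|v_i||v_j|+|v_j|^2\le|v_j|^2.$$
In a class of the second kind, $X_i=X_j=X_0$ and $U_i$ lies strictly between $U_0$ and $U_j$.

Consequently, $0\in N_j$ is possible only for the $k_n$ members of each class which are closest to $Z_0$, hence for at most $\gamma k_n$ indexes $j$. Interchanging $Z_0$ and $Z_j$ preserves the joint distribution of $Z_0,\dots,Z_n$. Therefore,
$$k_n\,\mathbb E\,S_n\psi=\sum_{j=1}^n\mathbb E\big[\mathbf 1_{\{j\in N_0\}}\psi(X_j)\big]=\sum_{j=1}^n\mathbb E\big[\mathbf 1_{\{0\in N_j\}}\psi(X_0)\big]\le\gamma k_n\,\mathbb E\,\psi(X_0).$$

(c) Given $Z_0,\dots,Z_n$, the set $I_n$ is fixed and the variables $\varphi(Y_i)-m(X_i)$, $1\le i\le n$, are independent, centered, and bounded by $B$ in absolute value. Their average over $I_n$ thus has second moment at most $B^2/k_n$. Together with (b), this gives, for every bounded continuous $\psi$,
$$\mathbb E\,\Big|\frac1{k_n}\sum_{i\in I_n}\varphi(Y_i)-m(X_0)\Big|\le\frac B{\sqrt{k_n}}+\mathbb E\,|S_n\psi-\psi(X_0)|+(\gamma+1)\int|m-\psi|\,dP_{\mathcal X}.$$
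The first term tends to zero by (4), and the second by (a) and bounded convergence. The third can be made arbitrarily small because bounded continuous functions are dense in $L_1(P_{\mathcal X})$. ∎

We also need that the feature map is locally Lipschitz: for every $\xi\in\mathcal X$, there is a $\kappa(\xi)<\infty$ such that
$$\|\Phi(x)-\Phi(\xi)\|_H\le\kappa(\xi)\,|x-\xi|\qquad\text{for all $x$ near $\xi$.} \tag{9}$$
To see this, take a closed cube $W\subset\mathcal X$ centered at $\xi$ with edges parallel to the axes, and a bound $\beta$ for the absolute values of the mixed derivatives of $K$ on $W\times W$. If $x,x'\in W$ differ in one coordinate only, two applications of the mean value theorem give
$$\|\Phi(x')-\Phi(x)\|_H^2=K(x',x')-K(x',x)-K(x,x')+K(x,x)\le\beta|x'-x|^2.$$
Changing one coordinate at a time yields (9) on $W$ with $\kappa(\xi)=\sqrt{p\beta}$.

## Appendix B. Measurability

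**Lemma 3** *The functional (1) has a unique minimizer, and $f_{\mathbf D_n}(\zeta)$ is a measurable function of $(\zeta,\omega)$.*

**Proof** Write $J=J_{n,\zeta}$. Each event $\{I_{n,\zeta}=I\}$ is described by finitely many comparisons of measurable functions, so $J(h)$ is measurable in $(\zeta,\omega)$ for fixed $h$. It is continuous in $h$ because convex functions on $\mathbb R$ are continuous. Since $\Phi$ is continuous and $\Phi(\mathcal X)$ spans a dense subspace, $H$ contains a dense sequence $(h_j)$. Hence $J_*:=\inf_HJ=\inf_jJ(h_j)$ is measurable.

Let $g_l$ be the first $h_j$ with $J(h_j)<J_*+1/l$. Its index is measurable in $(\zeta,\omega)$, and therefore so is $g_l(\xi)$. Convexity of the loss and the parallelogram law give
$$J_*\le J\Big(\frac{h+h'}2\Big)\le\frac{J(h)+J(h')}2-\frac{\Lambda_{n,\zeta}}4\|h-h'\|_H^2\qquad\forall\,h,h'\in H.$$
Thus $(g_l)$ is a Cauchy sequence and its limit is the only minimizer of $J$. So $f_{n,\zeta}(\xi)=\lim_lg_l(\xi)$ is measurable, and so is its clipped value. ∎

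## Appendix C. Proof of Theorem 1

Let $T_n=f_{\mathbf D_n}(Z_0)\in[-M,M]$ be the prediction at the testing point. For $t\in[-M,M]$, define
$$G_n(t)=\frac1{k_n}\sum_{i\in I_n}L(Y_i,t),\qquad G(t)=\int L(y,t)\,P(dy|X_0).$$
By (6), these random functions are $A$-Lipschitz with values in $[0,B]$. Put
$$\varepsilon_n=G_n(T_n)-\min_{|t|\le M}G_n(t),\qquad \Delta_n=\max_{|t|\le M}|G_n(t)-G(t)|.$$
Both are measurable, since the extrema may be taken over rational $t$. For every measurable $g:\mathcal X\to[-M,M]$,
$$G(T_n)\le G_n(T_n)+\Delta_n\le G_n\big(g(X_0)\big)+\varepsilon_n+\Delta_n\le G\big(g(X_0)\big)+\varepsilon_n+2\Delta_n.$$
By Lemma 3 and Fubini's theorem, $\mathbb E\,G(T_n)=\mathbb E_Q\mathcal R_P(f_{\mathbf D_n})$ and $\mathbb E\,G(g(X_0))=\mathcal R_P(g)$. Moreover, (3) shows that $\mathcal R_P(f_{\mathbf D_n})\ge\mathcal R_{P,M}^*$, because each $f_{\mathbf D_n}(\cdot,u)$ takes values in $[-M,M]$. Taking expectations and then the infimum over $g$, we obtain
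$$\mathbb E_Q\big|\mathcal R_P(f_{\mathbf D_n})-\mathcal R_{P,M}^*\big|\le\mathbb E\,\varepsilon_n+2\,\mathbb E\,\Delta_n. \tag{10}$$
The next two subsections show that both summands tend to zero, which proves (7). The other assertions follow because limits in probability are unique and because (8) gives $\mathcal R_P(\widehat g)\le\mathcal R_P(g)$ for every measurable $g:\mathcal X\to\mathbb R$, hence $\mathcal R_{P,M}^*=\mathcal R_P^*$.

### C.1 Convergence of the First Summand

Fix a point of $\mathcal Z\times\Omega$ at which $R_n\to0$; by Lemma 2(a), almost every point is of this kind. Write $\Lambda_n=\Lambda_{n,Z_0}$, $\kappa=\kappa(X_0)$, and $b=M/\sqrt{K(X_0,X_0)}$. By (4) and (5),
$$\Lambda_n\le c'\max\{\lambda_n,R_n^{3/2}\}\to0.$$
For large $n$, (9) applies to all neighbors and $b\,\|\Phi(X_i)-\Phi(X_0)\|_H\le1$ for all $i\in I_n$. Jensen's inequality and (5) then give
$$\frac1{k_n}\sum_{i\in I_n}\|\Phi(X_i)-\Phi(X_0)\|_H\le\frac\kappa{k_n}\sum_{i\in I_n}|X_i-X_0|\le\kappa\,\tilde\Lambda_{n,Z_0}^{2/3}\le\kappa\,(\Lambda_n/c)^{2/3}.$$
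Lemma 4 below, applied to the neighbors with $\xi=X_0$ and $\lambda=\Lambda_n$, yields
$$\varepsilon_n\le\Big(b\,\Lambda_n^{1/2}+\tfrac12A\kappa c^{-2/3}\Lambda_n^{1/6}\Big)^2\to0.$$
Since $0\le\varepsilon_n\le B$ everywhere, bounded convergence gives $\mathbb E\,\varepsilon_n\to0$.

### C.2 Convergence of the Second Summand

Given $\eta>0$, choose a finite set $F\subset[-M,M]$ such that every point of $[-M,M]$ is within $\eta$ of $F$. Then
$$\mathbb E\,\Delta_n\le2A\eta+\sum_{t\in F}\mathbb E\,|G_n(t)-G(t)|.$$
Each term of the sum tends to zero by Lemma 2(c) with $\varphi=L(\cdot,t)$. As $\eta$ is arbitrary, $\mathbb E\,\Delta_n\to0$. ∎

## Appendix D. A Pointwise Inequality for Support Vector Machines

The following lemma is deterministic and does not use the preceding appendices. It bounds the loss of the clipped value of an SVM at a single point, regarded as a constant prediction for all of the data.

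**Lemma 4** *Let $L$ be a convex loss satisfying (6), let $(x_1,y_1),\dots,(x_k,y_k)\in\mathcal X\times\mathcal Y$ and $\lambda>0$, and let $f\in H$ minimize*
$$J(h)=\frac1k\sum_{i=1}^kL\big(y_i,h(x_i)\big)+\lambda\|h\|_H^2.$$
*For $\xi\in\mathcal X$ with $K(\xi,\xi)>0$, put*
$$\bar L(t)=\frac1k\sum_{i=1}^kL(y_i,t),\quad b=\frac M{\sqrt{K(\xi,\xi)}},\quad \delta_i=\|\Phi(x_i)-\Phi(\xi)\|_H,\quad \delta=\frac1k\sum_{i=1}^k\delta_i.$$
*If $b\delta_i\le1$ for all $i$, then*
$$\bar L\big(\widehat f(\xi)\big)-\min_{|s|\le M}\bar L(s)\le\Big(b\sqrt\lambda+\frac{A\delta}{2\sqrt\lambda}\Big)^2.$$

**Proof** The reproducing property gives
$$|h(x_i)-h(\xi)|\le\|h\|_H\,\delta_i\qquad\forall\,h\in H. \tag{11}$$
Fix $s\in[-M,M]$ and let $g=s\,\Phi(\xi)/K(\xi,\xi)$, so that $g(\xi)=s$ and $\|g\|_H\le b$. By (11), $|g(x_i)-s|\le b\delta_i\le1$. Hence (6) yields
$$J(g)\le\bar L(s)+Ab\delta+\lambda b^2. \tag{12}$$

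The clipped value $t=\widehat f(\xi)$ lies between $g(\xi)=s$ and $f(\xi)$. So some convex combination $h$ of $g$ and $f$ satisfies $h(\xi)=t$. Since $J$ is convex and $J(f)\le J(g)$,
$$J(h)\le J(g). \tag{13}$$

As $|t|\le M$, (6) shows that the convex function $L(y_i,\cdot)$ has a supporting line at $t$ with slope in $[-A,A]$. Thus $L(y_i,v)\ge L(y_i,t)-A|v-t|$ for every real $v$. Taking $v=h(x_i)$ and using (11), we get
$$J(h)\ge\bar L(t)-A\delta\|h\|_H+\lambda\|h\|_H^2\ge\bar L(t)-\frac{A^2\delta^2}{4\lambda}. \tag{14}$$
Combining (12), (13), and (14) gives
$$\bar L(t)-\bar L(s)\le\lambda b^2+Ab\delta+\frac{A^2\delta^2}{4\lambda}=\Big(b\sqrt\lambda+\frac{A\delta}{2\sqrt\lambda}\Big)^2.\qquad\blacksquare$$
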